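# The Price of Robust Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust penalized regression is meant to do two things when outliers are present: leave out the irrelevant variables, and estimate nearly as well as an oracle. We determine how far these aims are compatible. Consider $s$-sparse regression with $d$ predictors, unknown design and error distributions, and a fraction $\varepsilon$ of arbitrary outliers in both the predictors and the response. For $s$ polynomially smaller than $\sqrt d$, we show that the minimax model error among procedures that control false selections has order
$$\frac{s\log d}{n}+\varepsilon^2+\kappa\Big(\varepsilon+\frac{s\log d}{n}\Big)^2,$$
where $\kappa$ is the value of a game determined by the error criterion. This value has order $s/k$ for the $k$-familywise error rate and $\min(s,1/\alpha)$ for the false discovery rate at level $\alpha$. Thus a procedure that avoids false selections can keep its model error bounded only for $\varepsilon$ up to order $s^{-1/2}$, although estimation alone tolerates any $\varepsilon<1/2$. We also find the exact contamination level at which a variable ceases to be selectable, and the exact limiting cost of robust selection on clean normal data. The optimal rate is attained by debiasing the exponential squared score with bounded weights and then applying a threshold, which is random in the case of the false discovery rate.

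**Keywords:** Robust regression; Variable selection; Breakdown point; False discovery rate; Minimax risk

## 1. INTRODUCTION

A variable selection procedure is judged by the variables it reports and by the accuracy of the fitted model. The oracle property of Fan and Li (2001) promises both, and much work has sought to keep that promise for data with outliers. Wang et al. (2013) asked how the robustness of such a procedure should be characterized. For penalized regression with the exponential squared loss, they obtained the oracle property, an asymptotic breakdown point of 1/2, and an influence function that vanishes at the zero coefficients. In their simulations with 20% outliers, the method excluded virtually all irrelevant variables, and its model error in large samples was close to that of the oracle. Alfons et al. (2013) and Öllerer et al. (2015) studied the breakdown points and influence functions of other penalized estimators.

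These measures do not say whether the selected variables can be trusted. The breakdown point only keeps the estimate finite, and the influence function concerns infinitesimal contamination. The question behind the simulations is therefore still to be answered. If a procedure must control false selections whatever the outliers are, how small can its model error be?

Existing theory treats the two requirements separately or assumes clean data. With no constraint on selection, Gao (2020) showed that the minimax model error under the contamination model of Huber (1964) has order $s\log(ed/s)/n+\varepsilon^2$. Chen et al. (2013) and Ndaoud and Tsybakov (2020) recovered the support from corrupted data when the nonzero coefficients are large enough, and Werner (2021) defined a finite sample breakdown point for selection. For clean data, Leeb and Pötscher (2008) showed that the oracle property is not uniform. Still, with orthogonal or independent normal designs, false discovery control is compatible with minimax estimation (Abramovich et al., 2006; Su and Candès, 2016). The closest work is that of Song and Cheng (2018), who found for such designs that avoiding all false selections changes $\log(d/s)$ to $\log d$.

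In this paper we show that under contamination the cost is polynomial, and we determine it for a general class of error criteria. Three conclusions follow.

1. Familywise error control multiplies the contamination term $\varepsilon^2$ by $s$. The cost is incurred even when the sample is arbitrarily large and contains no outliers.
2. False discovery rate control multiplies it only by about $1/\alpha$. To achieve this, the selected set must remain random in large samples; otherwise a further factor $\log s$ is unavoidable.
3. An unknown design acts like additional contamination of size $s\log d/n$. The trade-off is therefore present even when $\varepsilon=0$.

Section 2 gives the minimax theorem. Section 3 gives the exact asymptotic results and constructs the optimal estimator. Section 4 evaluates the formulas in two examples, and Section 5 discusses their scope. All theorems are proved in the Appendix.

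## 2. MINIMAX MODEL ERROR UNDER CONTROL OF FALSE SELECTIONS

Write $[m]=\{1,\dots,m\}$, and let $\|\cdot\|$ be the Euclidean norm. The vector $b_J$ agrees with $b$ on $J$ and is zero elsewhere. A vector is $s$-sparse if it has at most $s$ nonzero entries.

A *model* consists of a distribution $F$ of $(\mathbf x,Y)\in\mathbb R^d\times\mathbb R$, $d\ge2$, and an $s$-sparse vector $\beta$ such that
$$Y=\mathbf x^T\beta+e,\tag{2.1}$$
where $e$ is symmetric about zero and independent of $\mathbf x$. The model is *normal* if $\mathbf x\sim N(0,\Sigma)$ with $\Sigma$ nonsingular and $e\sim N(0,\sigma^2)$ with $\sigma>0$. We observe $n$ independent draws from
$$F_\varepsilon=(1-\varepsilon)F+\varepsilon G,$$
where $G$ is arbitrary and $0\le\varepsilon\le\varepsilon_0<1/2$. The choice $G=F$ gives clean data. Estimators may be randomized. The model error is
$$\mathrm{ME}=\|\hat\beta-\beta\|_\Sigma^2=(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta),\qquad\Sigma=E_F(\mathbf x\mathbf x^T).$$

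Let $\mathcal F_M$ be the class of models that satisfy the following conditions.

**(C1)** For every unit vector $v$, $E\exp\{(\mathbf x^Tv)^2/M^2\}\le2$ and $(1-\varepsilon)P(|\mathbf x^Tv|\ge1/M)\ge\varepsilon+1/M$.

**(C2)** $P(|e|>t)\le M/t$ for all $t>0$, and $\|\beta\|\le n$.

The second part of (C1) says that in every direction the informative clean points outnumber the outliers. No irrepresentable condition, sparse precision matrix or minimum signal strength is assumed. Condition (C2) admits Cauchy errors, and its bound on $\beta$ only serves to make the expected model error finite. We take $M$ so large, depending on $\varepsilon_0$, that $\mathcal F_M$ contains all normal models with $\|\beta\|\le n$, $\sigma\le1$ and eigenvalues of $\Sigma$ in $[1/4,3/2]$.

A *criterion* assigns a loss $\ell(n_0,n_1)\in[0,1]$ to the selection of $n_0$ irrelevant and $n_1$ relevant variables. We always assume the following.

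**(C3)** The function $\ell$ is nondecreasing in $n_0$ and nonincreasing in $n_1$. Moreover $\ell(0,n_1)=0$, and $\ell(n_0,n_1)\ge1/2$ if $n_0>s\ge n_1$.

The main examples are these (Benjamini and Hochberg, 1995; Lehmann and Romano, 2005):

- the $k$-familywise error rate ($k$-FWER), with $\ell=1\{n_0\ge k\}$ and $1\le k\le s$, where $k=1$ gives the FWER;
- the false discovery rate (FDR), with $\ell=n_0/\max(n_0+n_1,1)$;
- the false discovery exceedance, with $\ell=1\{n_0>q(n_0+n_1)\}$ and $0<q\le1/2$.

For sets, put $\ell(A;B)=\ell(|A\cap B|,|A\setminus B|)$. This is the loss of selecting $A$ when $B$ is the set of irrelevant variables. Let $S$ and $\hat S$ be the supports of $\beta$ and $\hat\beta$. We call $\hat\beta$ *honest at level $\alpha$* if $E\,\ell(\hat S;S^c)\le\alpha$ for every model in $\mathcal F_M$ and every $G$. Our object is
$$R=\inf_{\hat\beta\text{ honest at level }\alpha}\ \sup_{\mathcal F_M,\,G}E(\mathrm{ME}).$$

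The answer involves a game in which there are no data. Given $b\in(0,1]^m$, call a random set $A\subset[m]$ *safe at level $\alpha$* if
$$E\,\ell(A;B)\le\alpha\quad\text{for every }B\text{ with }\|b_B\|\le1.\tag{2.2}$$
Define
$$\kappa(s,\alpha)=\max_{m\le s}\ \sup_{b\in(0,1]^m}\ \min_{A\text{ safe}}E\|b_{A^c}\|^2.$$
Every $s$-sparse $b\in\mathbb R^d$ then admits a random subset $A$ of its support such that
$$\text{(2.2) holds and }E\|b_{A^c}\|^2\le\kappa(s,\alpha).\tag{2.3}$$
Indeed, play the game on the values $|b_j|\in(0,1]$ and add all coordinates with $|b_j|>1$. These lie in no admissible $B$, so adding them cannot increase the loss.

Finally, put
$$r^2=\frac{s\log d}{n}+\varepsilon^2,\qquad\eta=\varepsilon+\frac{s\log d}{n}.$$

**Theorem 1** *Fix $\nu\in(0,1)$. There are positive constants $c,C,C_0$, depending only on $(\varepsilon_0,M,\nu)$, with the following property. If $s\ge2$, $0<\alpha\le1/5$, $n\ge C_0s\log d$ and $s^2/\alpha\le d^{1-\nu}$, then for every criterion*
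$$c\{r^2+\eta^2\kappa(\lceil s/2\rceil,5\alpha)\}\ \le\ R\ \le\ C\{r^2+\eta^2\kappa(s,\alpha/2)\}.$$
*For the upper bound, the condition $s^2/\alpha\le d^{1-\nu}$ can be replaced by $\alpha\ge1/d$.*

**Theorem 2** *The game has the following values.*

- **i.** *For the FWER, $\kappa(s,\alpha)=(1-\alpha)s$.*
- **ii.** *For the $k$-FWER, $\kappa(s,\alpha)\le s/k$. If $2k\le s$, then $\kappa(s,\alpha)\ge(1-2\alpha)s/(4k)$.*
- **iii.** *For the FDR with $0<\alpha\le1/2$,*
$$\tfrac12\min\{s,\lfloor1/(2\alpha)\rfloor\}\le\kappa(s,\alpha)\le\min\{s,1/(2\alpha)\},\qquad\lim_{s\to\infty}\kappa(s,\alpha)=\frac1{2\alpha}.$$
- **iv.** *For the false discovery exceedance, $\Lambda/2\le\kappa(s,0)\le2\Lambda$, where $\Lambda=\sum_{m=1}^s(1+qm)^{-1}$. For fixed $q$, $\Lambda\sim q^{-1}\log s$ as $s\to\infty$.*

Since $\varepsilon\le\eta\le2r$, the two theorems give the following rates.

**Corollary 1** *Under the conditions of Theorem 1 with $\alpha\le0.05$,*
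$$R_{k\text{-FWER}}\asymp\frac{s\log d}{n}+\frac sk\Big(\varepsilon+\frac{s\log d}{n}\Big)^2,\qquad
R_{\rm FDR}\asymp\frac{s\log d}{n}+\min\Big(s,\frac1\alpha\Big)\Big(\varepsilon+\frac{s\log d}{n}\Big)^2.$$

**Remark 1** *In this regime, uniformly consistent estimation with FWER control is possible if and only if $\varepsilon\sqrt s\to0$ and $s^{3/2}\log d/n\to0$. FDR control at a fixed level preserves the unconstrained rate $r^2$. If $\varepsilon>0$ is fixed and $s\to\infty$, however, no estimator with that rate has a worst-case FDR tending to zero. This contrasts with the polynomially small FDR that Song and Cheng (2018) obtain for clean data.*

## 3. EXACT ROBUSTNESS PROPERTIES AND CONSTRUCTION

In Sections 3.1 and 3.2, $\varepsilon\in(0,1/2)$ is fixed, and error control refers to all models (2.1), without (C1) or (C2). Let
$$\theta_\varepsilon=\frac{\varepsilon(2-\varepsilon)}{2(1-\varepsilon)}.$$

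### 3.1 Breakdown point of a selected variable

We first identify the coefficient vectors that clean normal data can rule out, once we allow that a fraction $\varepsilon$ of the data might be outliers.

**Theorem 3**

- **i.** *Let $F$ be a normal model, and let $b$ be $s$-sparse with $\|b-\beta\|_\Sigma\le\sigma\theta_\varepsilon$. Then $F=(1-\varepsilon)F'+\varepsilon G$ for some $G$ and some normal model $F'$ with coefficient vector $b$.*
- **ii.** *Let $s\log d/n\to0$. There are confidence sets $\hat{\mathcal C}$ of $s$-sparse vectors and numbers $\delta_n\to0$ such that $P(\beta\in\hat{\mathcal C})\ge1-\delta_n$ for every model and every $G$, while for clean data from any normal model*
$$P\big\{\|b-\beta\|_\Sigma\le\sigma(\theta_\varepsilon+\delta_n)\text{ for all }b\in\hat{\mathcal C}\big\}\ge1-\delta_n.$$

For a normal model, define
$$\vartheta_j=\min\{\|b-\beta\|_\Sigma/\sigma:\ b\text{ is }s\text{-sparse},\ b_j=0\},\qquad
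\varepsilon_j^*=1+\vartheta_j-\sqrt{1+\vartheta_j^2}.$$
Then $\vartheta_j\le\theta_\varepsilon$ if and only if $\varepsilon_j^*\le\varepsilon$. The next result shows that $\varepsilon_j^*$ is the breakdown point for the selection of variable $j$.

**Corollary 2** *Suppose that the data are clean and follow a normal model. If $\varepsilon_j^*\le\varepsilon$, then every procedure with FWER at most $\alpha$ under $\varepsilon$-contamination selects $j$ with probability at most $\alpha$, for every $n$. Conversely, if $s\log d/n\to0$, there is a procedure whose FWER under $\varepsilon$-contamination tends to zero uniformly and which, for each $\delta>0$, selects all $j$ with $\varepsilon_j^*\ge\varepsilon+\delta$ with probability tending to one.*

The first statement follows from Theorem 3(i). For the second, select $j$ when $b_j\ne0$ for all $b\in\hat{\mathcal C}$.

If $s=d$, then $\varepsilon_j^*=1-\{(1-|\rho_j|)/(1+|\rho_j|)\}^{1/2}$, where $\rho_j$ is the partial correlation of $Y$ and $x_j$. For a bivariate normal distribution, this expression is known as the mixture index of fit of independence (Rudas et al., 1994; see also Knott, 2005). Theorem 3 adds that it is an attainable threshold for selection, uniformly in high dimensions and over all designs.

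**Remark 2** *Take $s=d$ fixed and $b=0$ in Theorem 3(i), with all entries of $\beta$ small and nonzero. An estimator with the oracle property selects all $d$ variables under $F$ with probability tending to one. But $F$ is also a contamination of a model in which every variable is irrelevant. Hence the oracle property forces the worst-case FDR to tend to one for every $\varepsilon>0$, whatever the breakdown point or influence function may be.*

### 3.2 Exact cost on clean data

Call a sequence of estimators *asymptotically honest at level $\alpha$* if $\limsup_n\sup E\,\ell(\hat S;S^c)\le\alpha$, where the supremum is over all models and all $G$.

**Theorem 4** *Fix $d$, $s\le d$, $\sigma$, $\alpha\in[0,1)$ and a criterion. Let $E_\beta$ refer to clean data from the normal model with $\Sigma=I$. Then*
$$\min_{\hat\beta}\ \sup_{\beta\ s\text{-sparse}}\ \limsup_{n\to\infty}E_\beta(\mathrm{ME})=\sigma^2\theta_\varepsilon^2\,\kappa(s,\alpha),$$
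*where the minimum is over sequences that are asymptotically honest at level $\alpha$. It is attained without knowledge of $\sigma$ or $\Sigma$.*

The cost is exactly $(1-\alpha)s\sigma^2\theta_\varepsilon^2$ for the FWER. For the FDR with $0<\alpha\le1/2$, it increases to $\sigma^2\theta_\varepsilon^2/(2\alpha)$ as $s\to\infty$.

**Remark 3** *Suppose that the selected set converges in probability to a nonrandom set under each normal model. A nonrandom set that is safe for the FDR at level $\alpha$ is safe for the exceedance criterion with $q=\alpha$ at level zero. By the proof of Theorem 4 and Theorem 2(iv), an asymptotically honest procedure of this kind pays at least $\sigma^2\theta_\varepsilon^2\Lambda/2$, which grows like $\log s$.*

### 3.3 Algorithm and the choice of threshold

We now construct the estimator of Theorem 1. Let $g(t)=\exp(-t^2/\gamma)$ and $\psi(t)=tg(t)$, so that $1-g$ is the exponential squared loss and $\psi$ is proportional to its derivative. By (C2), we can choose $\gamma=\gamma(M)$ so large that
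$$Eg(e)\ge1-1/(4M),\qquad a:=E\psi'(e)\ge1/2.\tag{3.1}$$
Split the sample into halves, with empirical means $\mathbb P_1$ and $\mathbb P_2$. Let $\mathcal B$ be the set of $s$-sparse vectors of norm at most $n$. For each $J\subset[d]$ with $1\le|J|\le2s$, fix a $1/2$-net $U_J$ of the unit vectors supported on $J$, with $|U_J|\le5^{|J|}$. The constants $C_1,C_2,C_3$ below depend only on $M$.

1. **Locate the bulk of the data.** Let $b^{(0)}$ maximize $\mathbb P_1g(Y-\mathbf x^Tb)$ over $\mathcal B$.

2. **Refine the estimate.** Among $b\in\mathcal B$ with $\|b-b^{(0)}\|\le C_1$, let $b^{(1)}$ minimize
$$D(b)=\sup_{v\ 2s\text{-sparse}}\big|\mathbb P_1\operatorname{sign}(\mathbf x^Tv)\tanh(Y-\mathbf x^Tb)\big|.$$

3. **Debias with bounded weights.** For each $u\in\bigcup_JU_J$, give the points of the second half weights $w_i(u)\in[-M^2,M^2]$ that minimize
$$\sup\big\{|\mathbb P_2\,w\,\psi(\mathbf x^T\Delta)-u^T\Delta|:\ \Delta\text{ is }2s\text{-sparse},\ \|\Delta\|\le C_2r\big\}.\tag{3.2}$$
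The weights are chosen from the predictors alone. With $\hat a=\max\{1/2,\mathbb P_2\psi'(Y-\mathbf x^Tb^{(1)})\}$, put
$$T(u)=u^Tb^{(1)}+\hat a^{-1}\mathbb P_2\,w(u)\,\psi(Y-\mathbf x^Tb^{(1)}).$$
Let $\tilde\beta$ be an $s$-sparse vector with $\|\tilde\beta-b^{(1)}\|\le C_2r$ and
$$|u^T\tilde\beta-T(u)|\le\tfrac14C_3\{(|J|\log d/n)^{1/2}+\eta\}\quad\text{for all }J\text{ and }u\in U_J.\tag{3.3}$$
If there is no such vector, take $\tilde\beta=b^{(1)}$.

4. **Select.** Put $\tau=2C_3(\log d/n)^{1/2}$ and $\bar\eta=2C_3\eta$, and let $\bar\beta_j=\tilde\beta_j1\{|\tilde\beta_j|>\tau\}$. Draw $A$ as in (2.3) for the vector $\bar\beta/\bar\eta$ at level $\alpha/2$. Report $\hat\beta=\bar\beta_A$.

Step 2 is a smooth version of the regression depth estimator of Gao (2020). Step 3 adapts the debiasing of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Related robust inference methods handle heavy tails or outlying responses (Loh, 2021; Beyhum, 2020; Xie et al., 2025). Here the predictors may be arbitrarily corrupted too. This is possible because the weights are bounded and (3.2) balances the bounded function $\psi(\mathbf x^T\Delta)$.

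**Theorem 5** *Let $n\ge C_0s\log d$. For every model in $\mathcal F_M$ and every $G$, we have $E\|\tilde\beta-\beta\|^2\le Cr^2$. Moreover, with probability at least $1-d^{-2}$,*
$$\|(\tilde\beta-\beta)_J\|\le C_3\{(|J|\log d/n)^{1/2}+\eta\}\quad\text{for all }J\subset[d].\tag{3.4}$$

The essential feature of (3.4) is that $\eta$ is not multiplied by $|J|^{1/2}$.

**The choice of threshold.** Step 4 has explicit versions that attain the rates of Corollary 1. For the $k$-FWER, keep $j$ if $|\bar\beta_j|>\bar\eta/\sqrt k$. For the FDR with $s\le1/\alpha$, use this rule with $k=1$. For $s>1/\alpha$, draw $U$ uniformly from $[0,2\bar\eta^2/\alpha]$ and keep $j$ if
$$\sum_l\min(\bar\beta_l^2,\bar\beta_j^2)>U.\tag{3.5}$$

**Remark 4** *Rule (3.5) applies to any estimator $\bar\beta$ with $E\|\bar\beta-\beta\|^2\le V$. If $U$ is uniform on $[0,V/\alpha]$, the proof of Theorem 2(iii) gives FDR at most $\alpha$ and $E\|\hat\beta-\bar\beta\|^2\le V/(2\alpha)$. The step-up rule in the proof of Theorem 2(iv) is the e-BH procedure of Wang and Ramdas (2022) applied to rescaled squared coefficients, and it can lose a factor $\log s$. Xu and Ramdas (2023) use a different randomization to increase the power of e-BH.*

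## 4. NUMERICAL ILLUSTRATION

Table 1 is computed from the formulas of Section 3; it involves no simulation.

**Table 1.** Selection threshold and limiting worst-case model error on clean data, for $\sigma=1$ and $\alpha=0.05$

| $\varepsilon$ | $\theta_\varepsilon$ | FWER, $s=100$ | FDR, $s\to\infty$ |
|---|---|---|---|
| 0.01 | 0.010 | 0.010 | 0.001 |
| 0.05 | 0.051 | 0.250 | 0.026 |
| 0.10 | 0.106 | 1.058 | 0.111 |
| 0.20 | 0.225 | 4.809 | 0.506 |

**Example 1.** Take 100 independent standard normal predictors, each with coefficient 0.225, and $\sigma=1$. Together they explain 83.5% of the variance of $Y$. A procedure with FWER 0.05 under 20% contamination selects each of them with probability at most 0.05, however many clean observations it receives.

**Example 2.** Wang et al. (2013) use $\beta=(1,1.5,2,1,0,0,0,0)^T$ and $\Sigma_{ij}=0.5^{|i-j|}$. With standard normal errors and $s=d=8$, the smallest $\vartheta_j$ among the relevant variables is $\sqrt{0.6}\approx0.775$. This exceeds $\theta_\varepsilon$ for every $\varepsilon<1/2$. Their signals therefore lie above the threshold of Corollary 2, which is consistent with the absence of a trade-off in their large-sample results.

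## 5. DISCUSSION

We have reduced the conflict between robust selection and estimation to the single quantity $\kappa$. For the criteria of Corollary 1 it determines the minimax rate in high dimensions, and for every criterion it determines the exact limiting cost in fixed dimension. With many moderate effects, FDR control under contamination costs a constant factor, whereas FWER control costs a factor $s$.

Knowing the design and error distributions does not remove the conflict. Suppose the model is known to be normal with $\Sigma=I$ and $\sigma=1$. Let $F_0$ have its first $s$ coefficients equal to $t=\varepsilon/\sqrt{2\log(2s)}$, and obtain $F_j$ by setting the $j$th to zero. Integrating first over $Y$ shows that the maximum of these $s+1$ densities has integral at most
$$1+2t(2\pi)^{-1/2}E\max_{j\le s}|x_j|\le1+\varepsilon\le(1-\varepsilon)^{-1}.$$
The normalized maximum is thus an $\varepsilon$-contamination of every $F_j$, $0\le j\le s$. Under it, a procedure with FWER at most $\alpha$ selects each $j\le s$ with probability at most $\alpha$. Its expected model error for $F_0$ is then at least $(1-\alpha)\varepsilon^2s/\{2\log(2s)\}$.

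Our results have three limitations. Steps 1–3 search over sparse supports and use the bounds $(s,\varepsilon,M)$, so they establish what is statistically attainable but are not a fast algorithm. The upper bound assumes that the outliers are drawn independently of the clean sample. The lower bound for the part $s\log d/n$ of $\eta$ requires $s$ to be polynomially smaller than $\sqrt d$, as in Cai and Guo (2017).

## APPENDIX

The letters $c,C$ denote positive constants that depend only on $(\varepsilon_0,M,\nu)$. We take $C_0$ sufficiently large, so that in particular $r\le1$ and $r^2\le\eta\le2r$.

We use one standard empirical process bound. Let $\mathcal H$ consist of the Boolean combinations of four half-spaces in $\mathbb R^{d+1}$, each involving at most $2s$ predictors and possibly $Y$. Its VC dimension is $O(s\log d)$. Hence, for $n$ independent draws from any distribution $Q$,
$$P\Big\{\sup_{H\in\mathcal H}|\mathbb P_n(H)-Q(H)|>C(s\log d/n)^{1/2}+z\Big\}\le e^{-2nz^2},\qquad z>0;\tag{A.1}$$
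see Boucheron et al. (2013, Chapters 6 and 13).

**Lemma 1** *Let $F$ be a normal model, and let $b\ne\beta$ be $s$-sparse. Put $\theta=\|b-\beta\|_\Sigma/\sigma$ and $\rho=\theta/\sqrt{1+\theta^2}$. There is a normal model $F'$ with coefficient vector $b$, error variance $\sigma^2/(1+\rho)$ and design covariance between $(1-\rho)\Sigma$ and $\Sigma$, such that*
$$\frac{dF'}{dF}\le\Big(\frac{1+\rho}{1-\rho}\Big)^{1/2}=\theta+\sqrt{1+\theta^2}.$$
*This bound is at most $(1-\varepsilon)^{-1}$ if and only if $\theta\le\theta_\varepsilon$.*

**Proof of Lemma 1.** Under $F$, the variables
$$\xi=\frac{\mathbf x^T(\beta-b)}{\sigma\theta},\qquad\omega=\frac{Y-\mathbf x^Tb}{\sigma\sqrt{1+\theta^2}}$$
are standard normal with correlation $\rho$. They are independent of $\mathbf x^\perp=\mathbf x-\xi E(\mathbf x\xi)$. Put
$$\zeta=\frac{\xi+\omega}{\sqrt{2+2\rho}},\qquad\zeta'=\frac{\xi-\omega}{\sqrt{2-2\rho}},\qquad\lambda=\frac{2\rho}{1+\rho}.\tag{A.2}$$
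Then $\zeta,\zeta',\mathbf x^\perp$ are independent and determine $(\mathbf x,Y)$, and $\zeta,\zeta'$ are standard normal.

Obtain $F'$ by changing the variance of $\zeta$ to $1-\lambda=(1-\rho)/(1+\rho)$. The density ratio is at most $(1-\lambda)^{-1/2}$. Under $F'$, $\xi+\omega$ and $\xi-\omega$ are independent with the same variance $2-2\rho$. Hence $\xi$ and $\omega$ are independent $N(0,1-\rho)$ variables, and $\omega$ is independent of $\mathbf x$. The stated variances follow. Solving $\theta+\sqrt{1+\theta^2}=(1-\varepsilon)^{-1}$ gives $\theta=\theta_\varepsilon$. ∎

**Proof of Theorem 1 (lower bound).** For normal models with $\Sigma=I$ and $\sigma=1$, the standard Fano bound gives $R\ge cs\log(d/s)/n$ (Verzelen, 2012; Gao, 2020, Section 3.2). Its hypotheses have norm of order $(s\log d/n)^{1/2}$, so they satisfy (C2). Here $\log(d/s)\ge\frac12\log d$. By Lemma 1, the vectors $(\varepsilon,0,\dots,0)^T$ and $0$ can generate the same data, so $R\ge c\varepsilon^2$. Thus $R\ge cr^2$.

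Now let $\hat\beta$ be honest. Fix $m\le\lceil s/2\rceil$, $b\in(0,1]^m$ and $t\in(0,1]$. Let $F$ be the normal model with $\Sigma=I$, $\sigma=1$ and $\beta=(tb^T,0)^T$. For clean data from $F$, put $A=\hat S\cap[m]$. Then $\mathrm{ME}\ge t^2\|b_{A^c}\|^2$. It suffices to show that $A$ is safe at level $5\alpha$ for each of the choices
$$t=\varepsilon\ \ (\text{if }\varepsilon>0),\qquad t=\frac{\nu^2h\log d}{16n},\quad\text{where }h=\lfloor s/2\rfloor.$$
Fix a nonempty $B\subset[m]$ with $\|b_B\|\le1$, and put $L=\ell(A;B)$. Apply the construction of Lemma 1 with target vector $\beta_{B^c}$, so that $\theta=\|\beta_B\|\le t$.

*The first choice of $t$.* Here $\theta\le\varepsilon\le\theta_\varepsilon$ and $\rho\le1/2$. Hence $F'\in\mathcal F_M$, and $F$ is an $\varepsilon$-contamination of $F'$. Relative to $F'$, the set $\hat S$ contains exactly $|A\setminus B|$ relevant variables and at least $|A\cap B|$ irrelevant ones. Honesty gives $E_FL\le\alpha$.

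*The second choice of $t$.* We use hidden sparse confounders, as do Ren et al. (2015) and Cai and Guo (2017) for a single coefficient. Since $\lambda\le2t$, we have
$$\lambda\le1/4,\qquad n\lambda/h\le(\nu^2/8)\log d.\tag{A.3}$$
Also $d\ge5s^2$, so $d-s\ge0.9d$.

For $H\subset[d]\setminus[m]$, let $\delta_H=(\lambda/h)^{1/2}\mathbf 1_H$. Note that $\mathbf x^T\delta_H$ is a function of $\mathbf x^\perp$. Define $F_H$ by keeping the distribution of $(\zeta',\mathbf x^\perp)$ in (A.2) and letting
$$\zeta\mid(\zeta',\mathbf x^\perp)\sim N(\mathbf x^T\delta_H,\,1-\lambda).$$
Thus $F_H$ arises from $F'$ by adding $\{(1+\rho)/2\}^{1/2}\mathbf x^T\delta_H$ to both $\xi$ and $\omega$. For $|H|=h$, it is a normal model with support $([m]\setminus B)\cup H$ and error variance at most one. Its design covariance has eigenvalues $1$ and $1\pm\sqrt\rho$, where $\rho\le\lambda\le1/4$. Hence $F_H\in\mathcal F_M$.

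Let $\bar P$ and $\bar E$ refer to drawing $H$ uniformly among the $h$-subsets of $[d]\setminus[m]$ and then drawing a clean sample from $F_H$.

First, this mixture is close to $F^n$. By Mehler's formula,
$$E_F\Big(\frac{dF_H}{dF}\frac{dF_{H'}}{dF}\Big)=\sum_{j\ge0}(\delta_H^T\delta_{H'})^j=(1-\lambda|H\cap H'|/h)^{-1}.$$
For independent $H,H'$, the moment generating function of $|H\cap H'|$ is bounded by that of the corresponding binomial variable (Hoeffding, 1963). The chi-squared divergence of the mixture from $F^n$ therefore satisfies
$$1+\chi^2\le E\exp(2n\lambda|H\cap H'|/h)\le\exp\Big(\frac{h^2d^\nu}{d-m}\Big)\le e^{\alpha/3}\le1+\frac\alpha2.\tag{A.4}$$

Second, a small selected set rarely meets $H$. Write $H=H_0\cup\{j\}$, where $j$ is a uniformly chosen element of $H$, and put $p=2/\nu$. For $C_0$ large,
$$E_{F_{H_0}}\Big(\frac{dF_H}{dF_{H_0}}\Big)^p=\Big\{1-\frac{p(p-1)\lambda}{h(1-\lambda)}\Big\}^{-1/2}\le\exp(2p^2\lambda/h).$$
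If the sample were drawn from $F_{H_0}$, it would be independent of $j$ given $H_0$. The event $\{j\in\hat S,\ |\hat S|\le2s\}$ would then have probability at most $\pi_0=2s/(d-s)$. Hölder's inequality and (A.3) bound its probability under $\bar P$ by
$$\exp(2pn\lambda/h)\,\pi_0^{1-1/p}\le d^\nu\pi_0.$$
A union bound over the elements of $H$ gives
$$\bar P(\hat S\cap H\ne\emptyset,\ |\hat S|\le2s)\le hd^\nu\pi_0\le1.2\alpha.\tag{A.5}$$

Let $L_H$ be the selection loss relative to the model $F_H$. If $\hat S\cap H=\emptyset$, then $L\le L_H$. If $|\hat S|>2s$, then $L\le1\le2L_H$ by (C3). Honesty and (A.5) yield $\bar EL\le3.2\alpha$. By (A.4), the Cauchy–Schwarz inequality and $L^2\le L$,
$$E_FL\le3.2\alpha+(\alpha E_FL/2)^{1/2}.$$
This implies $E_FL\le5\alpha$, as required. ∎

**Proof of Theorem 1 (upper bound).** We use Theorem 5, which is proved below. Let $B=\{j\notin S:\bar\beta_j\ne0\}$, so that $\|\bar\beta_B\|\ge\tau|B|^{1/2}$. When (3.4) holds,
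$$\|\bar\beta_B\|=\|(\tilde\beta-\beta)_B\|\le\tfrac12\tau|B|^{1/2}+\tfrac12\bar\eta\le\tfrac12\|\bar\beta_B\|+\tfrac12\bar\eta.$$
Hence $\|\bar\beta_{S^c}\|\le\bar\eta$ on that event. By (2.3), $E\,\ell(\hat S;S^c)\le\alpha/2+d^{-2}\le\alpha$.

For every sample,
$$\|\hat\beta-\beta\|\le\|\bar\beta_{A^c}\|+\sqrt s\,\tau+\|\tilde\beta-\beta\|,$$
and the conditional mean of $\|\bar\beta_{A^c}\|^2$ is at most $\bar\eta^2\kappa(s,\alpha/2)$. Condition (C1) gives $\mathrm{ME}\le M^2\|\hat\beta-\beta\|^2$. Taking expectations completes the proof. ∎

**Proof of Theorem 2.** (i) Take $A=[m]$ with probability $\alpha$, and $A=\emptyset$ otherwise. This gives the upper bound. If $b=\mathbf 1_{[s]}$, every singleton $B$ is admissible. Safety then forces $P(j\in A)\le\alpha$ for each $j$, which gives the lower bound.

(ii) The set $A=\{j:b_j^2>1/k\}$ meets each admissible $B$ in fewer than $k$ points, and $\|b_{A^c}\|^2\le s/k$. For the lower bound, take $b_j^2=1/(2k)$ for $j\le s$, and let $B$ be a uniform $2k$-subset of $[s]$. For a fixed $A$ with $|A|\ge s/2$, symmetry gives $P(|A\cap B|\ge k)\ge1/2$. A safe $A$ therefore has $P(|A|\ge s/2)\le2\alpha$, and the bound follows.

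(iii) *Upper bound.* Let $W(y)=\sum_j\min(b_j^2,y)$ and $A_y=\{j:b_j^2>y\}$, so that $W'(y)=|A_y|$ almost everywhere. Draw $U$ uniformly from $[0,1/\alpha]$, and put $A=\{j:W(b_j^2)>U\}$. If $U=W(y)<\|b\|^2$, then $A=A_y$. If $U\ge\|b\|^2$, then $A$ is empty. A change of variables gives
$$E\,\ell(A;B)\le\alpha\int_0^{\max_jb_j^2}\frac{|A_y\cap B|}{|A_y|}\,W'(y)\,dy=\alpha\|b_B\|^2.$$
In both cases $\|b_{A^c}\|^2\le U$, so $\kappa\le1/(2\alpha)$. This argument applies to every real vector $b$. The bound $\kappa\le s$ is trivial.

*Lower bound.* Take $b=\mathbf 1_{[m]}$ with $m=\min\{s,\lfloor1/(2\alpha)\rfloor\}$. Summing (2.2) over singletons gives $P(A\ne\emptyset)\le m\alpha\le1/2$. Hence $\kappa\ge m/2$.

*The limit.* Fix a positive integer $L$, put $N=\lceil L/\alpha\rceil$, and let $K\ge N^2$ be an integer. Take disjoint blocks $I_0,\dots,I_{N-1}$ with $|I_i|=K^{N-i}$. Let $b$ be constant on each block, with $\|b_{I_i}\|^2=1/L$. Put $\pi_i=|A\cap I_i|/\max(|A|,1)$.

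If $A\ne\emptyset$, let $i^*$ be the largest $i$ with $\pi_i\ge K^{-1/2}$. Then $|A|\le K^{1/2}|I_{i^*}|$, so $A$ contains at most a fraction $K^{-1/2}$ of each earlier block. Hence $\|b_{A^c}\|^2\ge(1-K^{-1/2})i^*/L$, while $\sum_ii\pi_i\le i^*+N^2K^{-1/2}$. Uniformly in $A$, as $K\to\infty$,
$$\|b_{A^c}\|^2\ge\frac NL-\frac1L\sum_i(N-i)\pi_i-o(1).\tag{A.6}$$
This also holds for $A=\emptyset$.

Safety implies that any $L$ of the numbers $E\pi_i$ sum to at most $\alpha$. The vector with entries $2L(N-i)/\{N(N+1)\}$ has sum $L$, and it lies in $[0,1]^N$ because $N\ge2L$. It is thus a convex combination of indicators of $L$-subsets. Consequently $\sum_i(N-i)E\pi_i\le\alpha N(N+1)/(2L)$. Since $\kappa$ is nondecreasing in $s$, (A.6) gives
$$\lim_{s\to\infty}\kappa(s,\alpha)\ge\frac NL-\frac{\alpha N(N+1)}{2L^2}.$$
The right side tends to $1/(2\alpha)$ as $L\to\infty$.

(iv) Order $b_1\ge b_2\ge\cdots$. Let $A=[j^*]$, where $j^*$ is the largest $j$ with $qjb_j^2\ge1$, and let $A=\emptyset$ if there is no such $j$. Every admissible $B$ has $|A\cap B|\le q|A|$. Moreover,
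$$\|b_{A^c}\|^2\le\sum_{j\le s}\min\{1,1/(qj)\}\le2\Lambda.$$
For the lower bound, take $b_j^2=1/(2+2qj)$ for $j\le s$. If $|A|=m\ge1$, let $B$ consist of the $\lfloor qm\rfloor+1$ largest indices in $A$. Each is at least $m/2$, so $\|b_B\|^2\le(qm+1)/(qm+2)\le1$, while $\ell(A;B)=1$. Hence only the empty set is safe at level zero, and $\kappa(s,0)\ge\|b\|^2=\Lambda/2$. ∎

**Lemma 2** *Let $N_\rho$ be the standard bivariate normal distribution with correlation $\rho\in[0,1]$. Suppose that $(1-\varepsilon)\mu\otimes\mu'\le N_\rho$, where $\mu,\mu'$ are probability measures on $\mathbb R$ and $\mu'$ is symmetric. Then $1-\varepsilon\le\{(1-\rho)/(1+\rho)\}^{1/2}$.*

This is the mixture index bound mentioned in Section 3.1. We include a proof, which follows the argument of Ball (1986) for the functional Santaló inequality.

**Proof of Lemma 2.** A product measure carried by the diagonal is a point mass, and $N_1$ has no atoms. Hence $\rho<1$, and $\mu,\mu'$ have densities $f_1,f_2$ with $f_2$ even. Apply the hypothesis at both $(u,v)$ and $(u,-v)$, and use $u^2+v^2\ge2|uv|$. This gives
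$$(1-\varepsilon)f_1(u)f_2(v)\le\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{|uv|}{1-\rho}\Big).$$
The inequality holds everywhere once each density is set to zero off its Lebesgue points.

In logarithmic coordinates, the Prékopa–Leindler inequality states the following. If nonnegative functions on $(0,\infty)$ satisfy $p_1(u)p_2(v)\le p_0(\sqrt{uv})^2$, then $\int p_1\int p_2\le(\int p_0)^2$. Applying this in each of the four quadrants and adding gives
$$1-\varepsilon\le\frac4{2\pi\sqrt{1-\rho^2}}\Big(\int_0^\infty e^{-w^2/(2-2\rho)}dw\Big)^2=\Big(\frac{1-\rho}{1+\rho}\Big)^{1/2}.\qquad∎$$

**Proof of Theorem 3.** Part (i) follows from Lemma 1 with $G=\{F-(1-\varepsilon)F'\}/\varepsilon$.

For (ii), put $z_n=(s\log d/n)^{1/3}$. Let $\hat{\mathcal C}$ consist of the $s$-sparse vectors $b$ with the following property. For every $2s$-sparse $v$, there are probability measures $\mu,\mu'$, with $\mu'$ symmetric, such that
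$$(1-\varepsilon)(\mu\otimes\mu')(I)\le\mathbb P_n\{(\mathbf x^Tv,\,Y-\mathbf x^Tb)\in I\}+z_n$$
for all rectangles $I$, bounded or not. By (A.1), all these empirical probabilities are within $z_n$ of their means on an event whose probability tends to one uniformly. On this event $\beta\in\hat{\mathcal C}$: take the distributions of $\mathbf x^Tv$ and $e$ under $F$.

Now suppose that the data are clean and normal, and that the same event holds. For $b\in\hat{\mathcal C}\setminus\{\beta\}$, take $v=\beta-b$ and standardize the two coordinates. With $\rho$ as in Lemma 1, we obtain measures $\mu,\mu'$ such that
$$(1-\varepsilon)(\mu\otimes\mu')(I)\le N_\rho(I)+2z_n\quad\text{for all rectangles }I.\tag{A.7}$$
Put $\rho_\varepsilon=\theta_\varepsilon/\sqrt{1+\theta_\varepsilon^2}$. It remains to show that (A.7) forces $\rho\le\rho_\varepsilon+o(1)$, where the remainder depends only on $z_n$ and $\varepsilon$.

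Otherwise, along a subsequence, (A.7) holds for some $(\mu_n,\mu_n',\rho_n)$ with $\rho_n\to\rho\in(\rho_\varepsilon,1]$. Taking half-planes for $I$ shows that $\mu_n$ and $\mu_n'$ are tight. Their subsequential limits satisfy $(1-\varepsilon)\mu\otimes\mu'\le N_\rho$ on open rectangles, hence on half-open rectangles, and hence on all Borel sets. The limit $\mu'$ is symmetric. Lemma 2 gives $\rho\le\rho_\varepsilon$, a contradiction. ∎

**Proof of Theorem 4.** For the lower bound, take $m\le s$, $b\in(0,1]^m$ and $\beta=\sigma\theta_\varepsilon(b^T,0)^T$. If $\|b_B\|\le1$, Theorem 3(i) represents the data distribution as a contamination of a model with coefficient vector $\beta_{B^c}$. Hence
$$\limsup_nE_\beta\,\ell(\hat S\cap[m];B)\le\alpha.$$
Every subsequential limit in distribution of $\hat S\cap[m]$ is therefore safe. Since $\mathrm{ME}\ge\|\beta_{\hat S^c}\|^2$, taking the supremum over $b$ gives the lower bound.

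For the upper bound, let $\check\beta$ be the least squares estimator with all but its $s$ largest entries in absolute value set to zero. Then $E_\beta\|\check\beta-\beta\|^2\to0$. Given the data, choose the distribution of a subset $A$ of the support of $\check\beta$ to minimize $E\|\check\beta_{A^c}\|^2$ subject to
$$E\,\ell(A;\{j:b_j=0\})\le\alpha\quad\text{for all }b\in\hat{\mathcal C}.\tag{A.8}$$
The empty set is feasible. The estimator $\hat\beta=\check\beta_A$ is asymptotically honest, because $\hat{\mathcal C}$ covers the true vector with probability tending to one uniformly.

Fix $\delta>0$. For clean normal data with $\Sigma=I$, with probability tending to one every $b\in\hat{\mathcal C}$ satisfies $\|b-\check\beta\|\le\sigma\theta_\varepsilon+\delta$. Its zero set $B$ then has $\|\check\beta_B\|\le\sigma\theta_\varepsilon+\delta$. Thus the random set given by (2.3) for $\check\beta/(\sigma\theta_\varepsilon+\delta)$ satisfies (A.8), and the minimum is at most $(\sigma\theta_\varepsilon+\delta)^2\kappa(s,\alpha)$. On the remaining event, the minimum is at most $\|\check\beta\|^2$, which is uniformly integrable for large $n$. Let $n\to\infty$ and then $\delta\to0$. ∎

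**Proof of Theorem 5.** *Steps 1 and 2.* Let $Z$ be the supremum of $|\mathbb P_1f-E_{F_\varepsilon}f|$ over the functions
$$g(Y-\mathbf x^Tb),\qquad\operatorname{sign}(\mathbf x^Tv)\tanh(Y-\mathbf x^Tb),$$
with $b\in\mathcal B$ and $v$ $2s$-sparse. These functions take values in $[-1,1]$, and their level sets belong to $\mathcal H$. By (A.1), $P(Z>Cr+z)\le e^{-cnz^2}$.

Suppose that $Z\le1/(5M)$. By (C2), we can choose $C_1$ so that $Eg(e+t)\le1/(4M)$ whenever $|t|\ge C_1/M$. If $b\in\mathcal B$ and $\|b-\beta\|>C_1$, then (C1) gives
$$\mathbb P_1g(Y-\mathbf x^Tb)\le(1-\varepsilon)-\Big(\varepsilon+\frac1M\Big)+\frac1{4M}+\varepsilon+Z=1-\varepsilon-\frac3{4M}+Z.$$
By (3.1), $\mathbb P_1g(Y-\mathbf x^T\beta)\ge1-\varepsilon-1/(4M)-Z$, which is larger. Hence $\|b^{(0)}-\beta\|\le C_1$, and $\beta$ is feasible in Step 2.

Put $\Delta=\beta-b^{(1)}$, so that $\|\Delta\|\le2C_1$. Symmetry of $e$ gives $D(b^{(1)})\le D(\beta)\le\varepsilon+Z$. The function $\phi(t)=E\tanh(e+t)$ is odd and increasing. Since $P(|e|\le2M)\ge1/2$, it satisfies $\phi(t)\ge c\min(t,1)$ for $t\ge0$. Taking $v=\Delta$ in $D(b^{(1)})$ and using (C1), we obtain
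$$\frac cM\min(\|\Delta\|/M,1)\le(1-\varepsilon)E_F\,\phi(|\mathbf x^T\Delta|)\le2\varepsilon+2Z.$$
Together with $\|\Delta\|\le2C_1$, this gives $\|\Delta\|\le C(\varepsilon+Z)$.

The event $Z>1/(5M)$ has probability at most $e^{-cn}$, and $\|\Delta\|\le2n$ always. Consequently, for a suitable $C_2$,
$$E\|\Delta\|^2\le Cr^2,\qquad P(\|\Delta\|>C_2r)\le d^{-4}.$$
Since $\|\tilde\beta-b^{(1)}\|\le C_2r$ always, the first assertion follows.

*The weights in Step 3.* The set $\{E_F\,w(\mathbf x)\mathbf x:|w|\le1\}$ is compact and convex. Its support function is $E_F|\mathbf x^Tv|$, which is at least $\|v\|/M^2$ by (C1). Hence for each unit vector $u$ there is a function $w_u$ with
$$|w_u|\le M^2,\qquad E_F\,w_u(\mathbf x)\mathbf x=u.$$

Generate the second half by drawing a clean sample, with empirical mean $\mathbb P^*$, and independently replacing each point by a draw from $G$ with probability $\varepsilon$. With probability at least $1-d^{-4}$, the fraction of replaced points is at most $C\eta$, and
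$$\mathbb P^*(\mathbf x^Tv)^2\le C,\qquad|\mathbb P^*w_u(\mathbf x)\mathbf x^Tv-u^Tv|\le Cr\tag{A.9}$$
for all $u\in\bigcup_JU_J$ and all $2s$-sparse unit vectors $v$. These statements follow from Bernstein's inequality, (C1), and a union bound over nets with $\exp(Cs\log d)$ points.

The function $\psi$ is bounded, and $|\psi(t)-t|\le Ct^2$. On the event just described, the weights $w_u(\mathbf x_i)$ therefore make (3.2) at most $C(\eta+r^2)\le C\eta$. The minimizing weights satisfy the same bound.

*The estimates $T(u)$.* Condition on the first half, the replacement indicators, the draws from $G$ and the clean predictors. Assume the preceding event and $\|\Delta\|\le C_2r$. The weights and $\Delta$ are now fixed, while the clean errors remain independent with their original distribution.

Since $E\psi(e)=0$ and $\psi''$ is bounded,
$$|E\psi(e+t)-a\psi(t)|\le Ct^2,\qquad|E\psi'(e+t)-a|\le C|t|.$$
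By (A.9), the bound on the replaced fraction and the bound on (3.2), the conditional mean of $\mathbb P_2\,w(u)\psi(Y-\mathbf x^Tb^{(1)})$ is
$$a\,\mathbb P_2\,w(u)\psi(\mathbf x^T\Delta)+O(\eta)=a\,u^T\Delta+O(\eta).$$
Similarly, the conditional mean of $\mathbb P_2\psi'(Y-\mathbf x^Tb^{(1)})$ is $a+O(r)$.

All summands are bounded, and there are at most $(5d)^k$ pairs $(J,u)$ with $|J|=k$. By Hoeffding's inequality, with conditional probability at least $1-d^{-4}$ we have $|\hat a-a|\le Cr$ and, for all $J$ and $u\in U_J$,
$$|T(u)-u^T\beta|\le|a/\hat a-1|\,\|\Delta\|+C\{(|J|\log d/n)^{1/2}+\eta\}.$$
The first term on the right is at most $Cr^2\le C\eta$. For $C_3$ large, $\beta$ is therefore feasible in Step 3, so both $\beta$ and $\tilde\beta$ satisfy (3.3). The net property gives
$$\|(\tilde\beta-\beta)_J\|\le2\max_{u\in U_J}|u^T(\tilde\beta-\beta)|\le C_3\{(|J|\log d/n)^{1/2}+\eta\}$$
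for $|J|\le2s$. This extends to all $J$ because $\tilde\beta-\beta$ is $2s$-sparse. The total failure probability is at most $3d^{-4}\le d^{-2}$. ∎
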